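# Null controllability of the heat equation through an analytic wall with inverse square potential: a threshold at $c=0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation with a potential behaving like $c/\operatorname{dist}(\cdot,\Sigma)^2$, $-\frac14<c<\frac34$. Here $\Sigma$ is a closed connected analytic hypersurface cutting a compact analytic manifold of dimension at least two into two parts, and the potential is analytic outside a closed null set. The control acts on a set of positive measure on one side. The flux through $\Sigma$ equals $\mu$ times the jump, where $\mu$ is any nonnegative Borel measure, possibly infinite, that does not charge sets of zero capacity. For $c\le0$, we prove that the equation is null controllable in any time if and only if $\mu\ne0$, that is, as soon as any heat crosses the wall. For $c>0$, this equivalence fails in every such geometry. The positive result follows from a spectral inequality whose constant depends on $\mu$ only through a capacity. For $c=0$, it covers an insulating analytic wall with an arbitrary window of positive capacity, and it determines when a Neumann sieve on such a wall is uniformly null controllable.

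## 1. Introduction

### 1.1. Statement of the problem and main results

We consider the controlled equation
$$
\begin{cases}\partial_tf-\Delta f+Vf=u\mathbb 1_\omega&\text{in }(0,T)\times(M\setminus\Sigma),\\ f=0&\text{on }(0,T)\times\partial M,\\ f(0)=f^0\in L^2(M),\end{cases}\tag{1.1}
$$
with $u\in L^2((0,T)\times M)$. The following assumptions hold throughout.

**(H1)** $(M,g)$ is a smooth compact connected Riemannian manifold of dimension $n+1\ge2$, with possibly empty boundary, and it is real-analytic in its interior. $\Sigma$ is a closed connected analytic hypersurface in the interior, and $M\setminus\Sigma$ has two components $M_\pm$. We denote by $x$ the signed distance to $\Sigma$, positive in $M_+$.

**(H2)** $V$ is real, bounded outside each neighbourhood of $\Sigma$, and analytic outside a closed null set. Moreover $V-c/x^2$ extends analytically across $\Sigma$, where $c=\nu^2-\frac14$ and $\nu\in(0,1)$.

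**(H3)** $\omega\subset M_+$ is measurable and has positive measure.

The model case is $M=[-1,1]\times\mathbb T^n$ with $V=c/x^2$. A smooth Euclidean domain containing an analytic inclusion is another example.

Equation (1.1) needs transmission conditions on $\Sigma$. In a thin collar $\{|x|\le x_0\}\simeq[-x_0,x_0]\times\Sigma$, write $g=dx^2+g_x$ and $d\mathrm{vol}=J(x,y)\,dx\,dy$, where $dy$ is the volume of $\Sigma$. Fix $\beta\in\mathbb R$ and set
$$\psi(x)=|x|^{\frac12-\nu}+\beta|x|^{\frac12+\nu}.$$
Fix a smooth function $\Psi>0$ on $M\setminus\Sigma$ with two properties: $\Psi=\psi(x)\Theta(x,y)$ in the collar, with $\Theta>0$ analytic, and
$$q:=V-\Delta\Psi/\Psi$$
extends analytically across $\Sigma$. The choice $\Theta=J^{-1/2}$ always works, since it gives $q=V-c/x^2-\Delta\Theta/\Theta$. If $c=\beta=0$, one can also take $\Psi=1$. Adding a constant to $V$ does not affect controllability, so we assume $q\ge1$.

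Let $\operatorname{cap}_t$ be the capacity associated with $H^t(\Sigma)$. A *permeability* is a Borel measure $\mu$ on $\Sigma$, with values in $[0,\infty]$, that vanishes on sets of zero $\operatorname{cap}_\nu$. For $v=f/\Psi$, we impose
$$
\Psi^2\partial_xv|_{0^+}=\Psi^2\partial_xv|_{0^-}=\mu\,[v],\qquad [v]:=v|_{0^+}-v|_{0^-}.\tag{1.2}
$$
The corresponding self-adjoint operator $A_\mu$, which acts on $v$, is defined in Section 1.2. The two sides evolve independently if and only if $\mu=0$.

A *membrane* corresponds to $\mu=a(y)\,dy$, with $a\ge0$ measurable. A *window* is a compact set $K\subset\Sigma$. It corresponds to the measure $\infty_K$ defined by $\infty_K(B)=\infty$ if $\operatorname{cap}_\nu(B\cap K)>0$, and $\infty_K(B)=0$ otherwise. In that case $v$ has no jump on $K$ and no flux on $\Sigma\setminus K$.

Our main result says when the passage of heat is by itself enough for control.

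**Theorem 1.1.** *Assume (H1)–(H3).*

1. *Let $-\frac14<c\le0$, let $\mu$ be a permeability and let $T>0$. Then (1.1)–(1.2) is null controllable in time $T$ if and only if $\mu\neq0$.*
2. *Let $0<c<\frac34$. There is a permeability $\mu\ne0$ for which (1.1)–(1.2) is neither null controllable nor approximately controllable, in any time.*

The positive statement is quantitative, and it has a version for every $c$. Set $\sigma=\min(\nu,\frac12)$ and
$$
\kappa(\mu)=\frac1{|\Sigma|}\inf_{\phi\in H^\nu(\Sigma)}\Big\{\|\phi\|_{H^\sigma(\Sigma)}^2+\int_\Sigma(1-\phi)^2d\mu\Big\}\in[0,1].\tag{1.3}
$$
This is a variant of the $\mu$-capacity of [DM]. If $c\le0$, then $\kappa(\mu)>0$ exactly when $\mu\ne0$. For every $c$, it is positive for all nonzero membranes and for all windows with $\operatorname{cap}_{1/2}K>0$ (Lemma 1.7).

We write $\|v\|_E=\|\Psi v\|_{L^2(E)}$ and $\|v\|=\|v\|_M$. The span of the eigenfunctions of $A_\mu$ with eigenvalue at most $\lambda$ is denoted by $E_\lambda(A_\mu)$. The cost $C_T(\mu)\in[0,\infty]$ is the least constant such that every $f^0$ admits a null control with $\|u\|_{L^2}\le C_T(\mu)\|f^0\|_{L^2}$.

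**Theorem 1.2.** *Assume (H1)–(H3). There is $C>0$, independent of $\mu$ and $T$, with the following property. If $\kappa=\kappa(\mu)>0$ and $D=C\kappa^{-1}\log(2/\kappa)$, then*
$$
\|v\|\le e^{D\sqrt\lambda}\,\|v\|_\omega\qquad\text{for all }\lambda\ge1,\ v\in E_\lambda(A_\mu).\tag{1.4}
$$
*Moreover, $C_T(\mu)\le CT^{-1/2}e^{CD^2/T}$ for all $T>0$.*

**Corollary 1.3.** *Assume (H1)–(H3), $c\le0$ and $T>0$. A family of permeabilities $(\mu_i)$ satisfies $\sup_iC_T(\mu_i)<\infty$ if and only if $\inf_i\kappa(\mu_i)>0$.*

For $c>0$, the exponent $\frac12$ in (1.3) is the right one for windows in dimension two. Unique continuation is also not the only obstruction to null controllability.

**Theorem 1.4.** *Assume (H1)–(H3) and $0<c<\frac34$.*

1. *Let $n=1$ and let $K\subset\Sigma$ be compact. For $\mu=\infty_K$, inequality (1.4) holds with some constant $D$ if and only if $K$ has positive logarithmic capacity.*
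2. *Let $M=[-1,1]\times\mathbb T^n$ be flat, with $\Sigma=\{0\}\times\mathbb T^n$, and let $V,\Psi$ depend only on $x$. There is a finite permeability with support $\Sigma$ for which the system is approximately controllable in every time and null controllable in no time.*

**Remark 1.5.** In the model case, take $\Theta=1$ and write $f\sim c_1^\pm|x|^{1/2+\nu}+c_2^\pm|x|^{1/2-\nu}$. Then $v|_{0^\pm}=c_2^\pm$ and $\Psi^2\partial_xv|_{0^\pm}=\pm2\nu(c_1^\pm-\beta c_2^\pm)$. The transmission conditions of [Mo, LL] are therefore (1.2) with $\beta=-1$ and $\mu=\frac{4\nu^2}{1+2\nu}dy$. By averaging in $y$, Theorem 1.2 gives back the internal controllability theorem of [LL].

**Remark 1.6.** Let $c\le0$ and $n>2\nu$. Let $K_\varepsilon$ be the union of the closed balls of radius $r_\varepsilon\le\varepsilon/4$ centred on a maximal $\varepsilon$-separated subset of $\Sigma$. Then
$$\kappa(\infty_{K_\varepsilon})\asymp\operatorname{cap}_\nu K_\varepsilon\asymp\min(1,\varepsilon^{-n}r_\varepsilon^{\,n-2\nu}).$$
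The upper bound is subadditivity. The lower bound holds because the normalized volume on $K_\varepsilon$ has Riesz energy $O(1+\varepsilon^nr_\varepsilon^{2\nu-n})$. Hence the cost is bounded as $\varepsilon\to0$ exactly when $r_\varepsilon\gtrsim\varepsilon^{n/(n-2\nu)}$. For $c=0$ and $\Psi=1$, this is the critical size of the Neumann sieve.

Null controllability with inverse square potentials was proved in [VZ, Er] for a point singularity and in [BZ] for a singularity on the whole boundary. Recent results on singular Grushin equations are in [Va]. In these works the singular set does not separate the domain.

The question of crossing a separating singularity comes from almost-Riemannian geometry [BL, BP]. Morancey [Mo] introduced a transmitting extension and proved approximate controllability. Lissy and Lourme [LL] proved null controllability for this extension on an interval, and asked what happens for other coupled extensions. A related one-dimensional result for an interior degeneracy is [CFM]. Both [LL] and [CFM] use the moment method and explicit Bessel eigenfunctions.

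In higher dimension there are far more couplings. The class (1.2) does not contain all self-adjoint extensions, but it is a natural one: for $c=0$, Dal Maso, Franzina and Zucco [DFZ] showed that such measures describe exactly the limits of thin perforated insulating walls. Carleman estimates are known for perfect transmission across a smooth interface [LRR, LRL], and for a smooth change from Dirichlet to Neumann conditions [CR]. We know of no earlier null controllability theorem for a general window or measurable permeability, even when $V=0$.

The difficulty is that the eigenfunctions of $A_\mu$ can be very irregular at $\Sigma$. We project them on the spectral subspaces of the *decoupled* operator $A_0$. An energy identity (Proposition 3.1) bounds both the high-frequency part and $\int[v]^2d\mu$ by the flux tested against an analytic function. This pairing can be estimated from $M_+$ alone, by Holmgren's duality argument. It then remains to propagate smallness from $\mu$ for an analytic function on $\Sigma$.

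This explains the threshold. Heat crosses sets of positive $H^\nu$-capacity, whereas analytic functions propagate smallness from sets of positive $H^{1/2}$-capacity, and $\nu\le\frac12$ means $c\le0$.

Sections 1.2 and 1.3 contain the functional setting and the estimates on analytic functions. Section 2 gathers the estimates that do not involve $\mu$, and Section 3 crosses the wall. The theorems are proved in Section 4. Section 5 lists open problems.

### 1.2. Well-posedness

Functions on $M$ and $\Sigma$ are real-valued. The constants $C>0$ and $\theta\in(0,1)$ may change from line to line. They never depend on $\mu$, on the spectral parameter or on the function being estimated.

Let $H=L^2(M,\Psi^2d\mathrm{vol})$, with scalar product $(\cdot,\cdot)$. Let $\mathcal V$ be the space of $v\in H^1_{\rm loc}(M\setminus\Sigma)$ that vanish on $\partial M$ and satisfy
$$Q_0(v):=\int_M(|\nabla v|^2+qv^2)\,\Psi^2d\mathrm{vol}<\infty.$$
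In the collar, $\Psi^2d\mathrm{vol}=w(x)\rho(x,y)\,dx\,dy$, where $w=\psi^2\asymp|x|^{1-2\nu}$ and $\rho=\Theta^2J$ is analytic and positive. Both $w$ and $1/w$ are integrable. By the Cauchy–Schwarz inequality,
$$
\sup_{0<|x|\le x_0}\|v(x,\cdot)\|_{L^2(\Sigma)}\le C\,Q_0(v)^{1/2}.\tag{1.5}
$$
With Rellich's theorem, this shows that $\mathcal V$ embeds compactly in $H$.

The traces $v\mapsto v|_{0^\pm}$ are bounded from $\mathcal V$ onto $H^\nu(\Sigma)$ [LM, Chapter 1, Section 10]. So is the jump $v\mapsto[v]$, which therefore has a bounded right inverse. We use Gagliardo norms on $H^t(\Sigma)$, $0<t<1$, and quasi-continuous representatives. A sequence converging in $H^t$ has a subsequence converging outside a set of zero $\operatorname{cap}_t$ [AH, Chapter 6]. By Fatou's lemma, the form
$$Q_\mu(v)=Q_0(v)+\int_\Sigma[v]^2d\mu$$
is thus closed on the set where it is finite.

This form defines a self-adjoint operator $A_\mu\ge1$ on $H$ with compact resolvent. Away from $\Sigma$, it acts as $L=\Psi^{-1}(-\Delta+V)\Psi$. Solutions of (1.1)–(1.2) are $f=\Psi v$, with $v$ given by Duhamel's formula. By duality, $C_T(\mu)$ is the best constant in
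$$
\|e^{-TA_\mu}v\|^2\le C_T(\mu)^2\int_0^T\|e^{-tA_\mu}v\|_\omega^2\,dt.\tag{1.6}
$$

The operator $A_0$ is a direct sum of operators on $M_+$ and $M_-$. Conversely, if $A_\mu$ splits in this way, then $Q_\mu(\varphi)=Q_\mu(\mathbb 1_{M_+}\varphi)+Q_\mu(\mathbb 1_{M_-}\varphi)$. Taking $\varphi=1$ near $\Sigma$ gives $\mu(\Sigma)=0$.

**Lemma 1.7.** *If $\mu(\Sigma\setminus Z)>0$ for every Borel set $Z$ with $\operatorname{cap}_\sigma Z=0$, then $\kappa(\mu)>0$. In particular, for $c\le0$, $\kappa(\mu)>0$ if and only if $\mu\neq0$.*

**Proof of Lemma 1.7.** If $\kappa(\mu)=0$, a minimizing sequence $\phi_j$ in (1.3) tends to $0$ in $H^\sigma$. Since $\operatorname{cap}_\sigma\le C\operatorname{cap}_\nu$, the $\phi_j$ are quasi-continuous for $\operatorname{cap}_\sigma$. A subsequence therefore tends to $0$ outside a Borel set $Z$ with $\operatorname{cap}_\sigma Z=0$. Fatou's lemma gives $\mu(\Sigma\setminus Z)=0$. If $c\le0$, then $\sigma=\nu$, so $\mu(Z)=0$ as well. Finally, $\kappa(0)=0$. ∎

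We denote by $\langle\cdot,\cdot\rangle$ the duality on $\Sigma$ extending the scalar product of $L^2(\Sigma,dy)$.

**Lemma 1.8.** *For $v\in D(A_\mu)$, there is a unique flux $F\in H^{-\nu}(\Sigma)$ such that*
$$
Q_0(v,\varphi)+\langle F,[\varphi]\rangle=(A_\mu v,\varphi)\qquad\text{for all }\varphi\in\mathcal V.\tag{1.7}
$$
*It satisfies $\|F\|_{H^{-\nu}}\le C\|A_\mu v\|$ and $\langle F,[v]\rangle=\int[v]^2d\mu$.*

**Proof of Lemma 1.8.** The functional $\varphi\mapsto(A_\mu v,\varphi)-Q_0(v,\varphi)$ has norm at most $2\|A_\mu v\|$ on $\mathcal V$. It vanishes when $[\varphi]=0$, so it factors through the jump. Its value at $v$ is $Q_\mu(v)-Q_0(v)$. ∎

Note that (1.7) holds even when $Q_\mu(\varphi)=\infty$.

### 1.3. Generalities on analytic functions

For small $r>0$, let $\Sigma_r$ be the $r$-neighbourhood of $\Sigma$ in a complexification endowed with a Hermitian metric. Let $X_r$ be the space of bounded holomorphic functions on $\Sigma_r$ that are real on $\Sigma$, with the supremum norm $|\cdot|_r$. For a distribution $F$ on $\Sigma$, set
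$$|F|_{-r}=\sup\{\langle F,h\rangle:\ |h|_r\le1\}.$$
For $h\in H^\nu(\Sigma)$, set
$$N_\mu(h)^2=\inf_{\ell\in H^\nu(\Sigma)}\Big\{\|\ell\|_{H^\nu}^2+\int_\Sigma(h+\ell)^2d\mu\Big\}.$$

We need a Cartan-type estimate. In one variable such estimates are classical [Ra]. The passage to several variables by slicing goes back at least to [Ma]; see [GLMO, HWW, Ob] for versions with Hausdorff contents. We prove the form that we use. Below, $\mathbb D_t=\{z\in\mathbb C:|z|<t\}$ and $I=(-2,2)$.

**Lemma 1.9.** *Let $h$ be holomorphic on $\mathbb D_4^m$, with $|h|\le1$. If $E$ is a product of $m$ factors, each equal to $I$ or $\mathbb D_2$, then*
$$\int_E\log\frac1{|h|}\le C\inf_{\mathbb D_2^m}\log\frac1{|h|}.$$

**Proof of Lemma 1.9.** By iteration, it suffices to treat $m=1$ and $h\not\equiv0$. By the Riesz decomposition, $\log(1/|h|)$ is the sum of a nonnegative harmonic function and of Green functions $G(\cdot,\zeta)$ of $\mathbb D_4$. Fix $z_0\in\mathbb D_2$. The integral of each term over $E$ is at most $C$ times its value at $z_0$. For the harmonic part and for $|\zeta|\ge3$, this is Harnack's inequality. For $|\zeta|<3$, the integral of $G(\cdot,\zeta)$ is bounded and $G(z_0,\zeta)$ is bounded below. ∎

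**Proposition 1.10.** *Fix a small $r>0$. If $\kappa=\kappa(\mu)>0$, then*
$$\sup_\Sigma|h|\le C\,N_\mu(h)^{\theta\kappa}\,|h|_r^{1-\theta\kappa}\qquad\text{for all }h\in X_r.$$

**Proof of Proposition 1.10.** Assume $|h|_r=1$ and set $b=\sup_\Sigma|h|$. For $t>0$, let $\phi_t=\min(1,t^{-1}\log(1/|h|))$.

**Step 1.** We show that
$$\|\phi_t\|^2_{H^{1/2}(\Sigma)}\le Ct^{-1}\log(1/b).\tag{1.8}$$
Choose finitely many analytic parametrizations of open subsets of $\Sigma$, whose holomorphic extensions map $\mathbb D_4^n$ into $\Sigma_r$, such that the images of $(-1,1)^n$ cover $\Sigma$.

In a chart containing a maximum point of $|h|$ on $\Sigma$, the integrals in Lemma 1.9 are at most $C\log(1/b)$. In an overlapping chart, the infimum of $\log(1/|h|)$ is at most its mean over the real overlap. Since $\Sigma$ is connected, the same bound follows in every chart.

The function $\phi_t$ is locally Lipschitz and superharmonic in each complex variable. Freeze all variables but one. Take $0\le\xi\in C_c^\infty(\mathbb D_2)$, equal to $1$ on $\mathbb D_{3/2}$. Testing $-\Delta\phi_t\ge0$ against $\xi(1-\phi_t)$ gives
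$$\int\xi|\nabla\phi_t|^2\le-\int\big(\phi_t-\tfrac12\phi_t^2\big)\Delta\xi\le C\int_{\mathbb D_2}\phi_t.$$
Hence $\|\phi_t\|^2_{H^1(\mathbb D_{3/2})}\le Ct^{-1}\int_{\mathbb D_2}\log(1/|h|)$.

Let $\zeta\in C_c^\infty((-1,1)^n)$. By the trace theorem, the same bound holds for the squared $H^{1/2}(\mathbb R)$ norm of $\zeta\phi_t$ in the free variable. Integrate over the real values of the frozen variables and sum over the $n$ directions. By Plancherel's theorem, the result controls $\|\zeta\phi_t\|^2_{H^{1/2}(\mathbb R^n)}$. A partition of unity gives (1.8).

**Step 2.** We may assume $N_\mu(h)<1$. Let $N_\mu(h)<\eta<1$, and choose $\ell$ with $\|\ell\|_{H^\nu}^2+\int(h+\ell)^2d\mu\le\eta^2$. Define $t$ by $e^{-t}=\sqrt\eta$, and set
$$\phi=\min\big(1,\ \phi_t+2|\ell|/\sqrt\eta\big)\in H^\nu(\Sigma).$$
Where $\phi<1$, we have $|h|>\sqrt\eta$ and $|\ell|<\sqrt\eta/2$. Therefore
$$\int(1-\phi)^2d\mu\le\mu\big(|h+\ell|>\sqrt\eta/2\big)\le4\eta.$$
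Since $\sigma\le\frac12$ and $\sigma\le\nu$, we also have $\|\phi\|_{H^\sigma}\le C\|\phi_t\|_{H^{1/2}}+C\sqrt\eta$. By (1.3) and (1.8), for some $C_1\ge1$,
$$\kappa\le C_1\frac{\log(1/b)}{\log(1/\eta)}+C_1\eta.$$
Put $\alpha=\kappa/(2C_1)$. If $\eta\le\alpha$, this gives $b\le\eta^\alpha$. Otherwise $\eta^\alpha\ge\alpha^\alpha\ge\frac12$. In both cases $b\le2\eta^\alpha$. Let $\eta\downarrow N_\mu(h)$. ∎

## 2. Estimates on each side of the wall

### 2.1. Tangential analyticity for the decoupled operator

**Proposition 2.1.** *There are $r,x_1>0$ such that, for all $\Lambda\ge1$ and $v\in E_\Lambda(A_0)$,*
$$|v(x,\cdot)|_r\le e^{C\sqrt\Lambda}\|v\|\qquad\text{for }0<|x|\le x_1\text{ and for }x=0^\pm.$$

The proof is a weighted version of the argument of Morrey and Nirenberg [MN], and is given in Appendix A. From now on $r$ is fixed. We take it small enough that $g_x^{-1}$, $q$, $\rho$ and $1/\rho$ have bounded holomorphic extensions to $\Sigma_r$, uniformly for $|x|\le x_1$.

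### 2.2. Propagation away from the wall

Let $\lambda\ge1$ and $v\in E_\lambda(A_\mu)$, with $\|v\|=1$. Set
$$\tau=2\sqrt\lambda,\qquad v_k=\tau^{-2k}A_\mu^kv,\qquad\mathbf v=(v_k)_{k\ge0}.\tag{2.1}$$
Norms are extended to sequences by $\ell^2$-summation, and pairings by summation. Let $S(a_0,a_1,\dots)=\tau^2(a_1,a_2,\dots)$. Both $S$ and its transpose $S^*$ have norm $\tau^2$ on every space $\ell^2(X)$. Since $\|v_k\|\le4^{-k}$,
$$
A_\mu\mathbf v=S\mathbf v,\qquad1\le\|\mathbf v\|\le2,\qquad Q_0(\mathbf v)\le Q_\mu(\mathbf v)\le\tau^2.\tag{2.2}
$$
This lets us treat a sum of eigenfunctions like a single eigenfunction. Since $\tau\ge2$, constants and powers of $\tau$ can be absorbed in $e^{C\tau}$.

**Lemma 2.2.** *Let $O$ be a nonempty open set and $K$ a compact set, both in $M_+$ or both in $M_-$. The set $K$ may meet $\partial M$. Then*
$$\|\mathbf v\|_{H^1(K)}\le e^{C\tau}\|\mathbf v\|_O^\theta.$$

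**Proof of Lemma 2.2.** We use the classical interpolation inequality that follows from the interior and Dirichlet Carleman estimates of [LR]. There is a compact $K'\subset M_\pm$ such that every solution of $(\partial_s^2-L)U=0$ in $\mathbb R\times M_\pm$ vanishing on $\mathbb R\times\partial M$ satisfies
$$\|U\|_{H^1((-1,1)\times K)}\le C\|U\|_{L^2((-2,2)\times O)}^\theta\|U\|_{H^1((-2,2)\times K')}^{1-\theta}.$$
We may shrink $O$ so that only a region away from $\Sigma$ is involved. There the potential is bounded.

The components of $\mathbf U(s)=\sum_{j\ge0}s^{2j}S^j\mathbf v/(2j)!$ and of $\partial_s\mathbf U$ are such solutions. In any spatial norm, $\partial_s^i\mathbf U(s)$ is bounded by $\tau^ie^{\tau|s|}$ times the norm of $\mathbf v$. Apply the inequality to all these components, sum with Hölder's inequality, and use (2.2). This bounds $\mathbf U$ in $H^1((-1,1);H^1(K))$ by $e^{C\tau}\|\mathbf v\|_O^\theta$. Take the trace at $s=0$. ∎

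### 2.3. Propagation of the Cauchy data

In the collar, let $\mathbf p=w\rho\,\partial_x\mathbf v$ and
$$P(x)h=-\operatorname{div}_\Sigma(\rho\,g_x^{-1}dh)+\rho qh.$$
The operator $P(x)$ is symmetric for $\langle\cdot,\cdot\rangle$. For $x\ne0$, equation (2.2) reads
$$
\partial_x\mathbf v=(w\rho)^{-1}\mathbf p,\qquad\partial_x\mathbf p=w(P-\rho S)\mathbf v.\tag{2.3}
$$
Recall (1.5) and the integrability of $w^{\pm1}$. On each side, and up to $x=0$, they show that $\mathbf v$ is absolutely continuous with values in $\ell^2(L^2(\Sigma))$, and $\mathbf p$ with values in $\ell^2(H^{-2}(\Sigma))$.

Let $\mathbf F$ be the sequence of the fluxes of the $v_k$. Taking $\varphi=\chi(x)h(y)\mathbb 1_{\pm x>0}$ in (1.7), with $\chi$ a cutoff and $h$ smooth, gives
$$\mathbf p(0^+)=\mathbf p(0^-)=\mathbf F.\tag{2.4}$$

**Lemma 2.3.** *There is $\delta\in(0,x_1]$ such that, for $r'\in\{r,r/2\}$ and for $x,x'$ both in $[0^+,\delta]$ or both in $[-\delta,0^-]$,*
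$$|\mathbf v(x)|_{-r'}+|\mathbf p(x)|_{-r'}\le e^{C\tau}\big(|\mathbf v(x')|_{-r'/2}+|\mathbf p(x')|_{-r'/2}\big).$$

**Proof of Lemma 2.3.** We follow the Holmgren–Ovsyannikov method. We solve
$$
W'=(w\rho)^{-1}Y,\qquad Y'=w(P-\rho S^*)W\tag{2.5}
$$
by Picard's series, with data in $\ell^2(X_{r'})^2$ at the point $x$.

The term of order $j\ge1$ is an integral over a simplex. Its scalar weight is a product of $j$ factors alternating between $w$ and $1/w$. Let $\alpha=1-2\nu\in(-1,1)$. For $\delta\le1$, the integral of this weight is at most
$$
C^j\max_\pm\int_{0<t_1<\dots<t_j<\delta}\ \prod_{l=1}^jt_l^{\pm(-1)^l\alpha}\,dt\le\frac{C^j\delta^{j-1}}{(1-|\alpha|)^j\,j!}.
$$
Indeed, the $l$-th integration produces an exponent equal to $l$ or $l\pm\alpha$, and divides by that exponent.

The operator part contains at most $(j+1)/2$ factors $P-\rho S^*$. The other factors are multiplications by $1/\rho$. Apply Cauchy's estimates, losing $r'/(4j)$ in the radius at each factor. The operator part then has norm at most $C^j(j+\tau)^{j+1}$ from $\ell^2(X_{r'})$ to $\ell^2(X_{3r'/4})$.

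Since $(j+\tau)^j/j!\le e^{j+\tau}$, the term of order $j$ has norm at most $C^j\delta^{j-1}(j+\tau)e^\tau$. For small $\delta$, independent of $\tau$, the series converges and its sum has norm at most $e^{C\tau}$. The solution is absolutely continuous with values in $\ell^2(X_{r'/2})^2$.

By (2.3) and (2.5), the quantity $\langle\mathbf p,W\rangle-\langle\mathbf v,Y\rangle$ has zero derivative. Equate its values at $x$ and $x'$, and take the supremum over the data. ∎

## 3. Crossing the wall

We keep the notation (2.1). Fix a nonempty open set $O\subset M_+$ and put $\varepsilon=\|\mathbf v\|_O$.

Apply Lemma 2.3 with $r'=r/2$ and $x=0^+$, and average over $x'\in(\delta/2,\delta)$. The right-hand side is then controlled by the $H^1$ norm of $\mathbf v$ on $[\delta/2,\delta]\times\Sigma$. Lemma 2.2 and (2.4) give
$$
|\mathbf v(0^+)|_{-r/2}+|\mathbf F|_{-r/2}\le e^{C\tau}\varepsilon^\theta.\tag{3.1}
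$$
These norms are very weak. The next proposition, which is the main step, turns (3.1) into an energy estimate.

Let $\Pi$ be the orthogonal projector onto $E_{2\tau^2}(A_0)$. Set, componentwise,
$$\mathbf a=\Pi\mathbf v,\qquad\mathbf z=\mathbf v-\mathbf a.$$
By Proposition 2.1,
$$
|[\mathbf a]|_r+\sup_{0<|x|\le\delta}|\mathbf a(x)|_r\le e^{C\tau}.\tag{3.2}
$$

**Proposition 3.1.** *For every permeability $\mu$,*
$$Q_0(\mathbf z)+\int_\Sigma|[\mathbf v]|^2d\mu\le e^{C\tau}\varepsilon^\theta.$$

**Proof of Proposition 3.1.** Use (1.7) for $v_k$ with $\varphi=z_k$, and sum over $k$:
$$Q_0(\mathbf v,\mathbf z)+\langle\mathbf F,[\mathbf z]\rangle=(S\mathbf v,\mathbf z).$$
Since $\Pi$ is a spectral projector of $A_0$ and commutes with $S$,
$$Q_0(\mathbf v,\mathbf z)=Q_0(\mathbf z),\qquad(S\mathbf v,\mathbf z)=(S\mathbf z,\mathbf z)\le\tau^2\|\mathbf z\|^2\le\tfrac12Q_0(\mathbf z).$$
By Lemma 1.8, $\langle\mathbf F,[\mathbf z]\rangle=\int|[\mathbf v]|^2d\mu-\langle\mathbf F,[\mathbf a]\rangle$. Therefore
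$$\tfrac12Q_0(\mathbf z)+\int_\Sigma|[\mathbf v]|^2d\mu\le\langle\mathbf F,[\mathbf a]\rangle\le|\mathbf F|_{-r/2}\,|[\mathbf a]|_r.$$
We conclude with (3.1) and (3.2). ∎

**Proposition 3.2.** *For every permeability $\mu$,*
$$1\le e^{C\tau}\big(\varepsilon+\|[\mathbf v]\|_{L^2(\Sigma)}\big)^\theta.$$

**Proof of Proposition 3.2.** Let $\eta=\varepsilon+\|[\mathbf v]\|_{L^2(\Sigma)}$. We have $\eta\le C\tau$, so exponents of $\eta$ can be lowered at the price of a factor $e^{C\tau}$.

We have $\mathbf v(0^-)=\mathbf v(0^+)-[\mathbf v]$. By (2.4) and (3.1), the Cauchy data at both $0^+$ and $0^-$ are thus bounded by $e^{C\tau}\eta^\theta$ in the norm $|\cdot|_{-r/2}$. Lemma 2.3 gives $|\mathbf v(x)|_{-r}\le e^{C\tau}\eta^\theta$ for $0<|x|\le\delta$.

For these $x$, write $\mathbf v=\mathbf a+\mathbf z$ and use (1.5), (3.2) and Proposition 3.1:
$$\|\mathbf v(x)\|^2_{L^2(\Sigma)}\le|\mathbf v(x)|_{-r}\,|\mathbf a(x)|_r+C\,Q_0(\mathbf v)^{1/2}Q_0(\mathbf z)^{1/2}\le e^{C\tau}\eta^\theta.$$
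Since $w$ is integrable, $\|\mathbf v\|_{\{|x|<\delta\}}\le e^{C\tau}\eta^\theta$. Apply Lemma 2.2 on each side, from the open set $\{\delta/2<\pm x<\delta\}$. It extends this bound to the rest of $M$. Finally, $\|\mathbf v\|\ge1$. ∎

**Corollary 3.3.** *There is $C_0\ge1$ such that $\|\mathbf v\|_O\ge e^{-C_0\tau/\kappa}$ whenever $\kappa=\kappa(\mu)>0$.*

**Proof of Corollary 3.3.** Take $\ell=[z_k]$ in the definition of $N_\mu([a_k])$. The trace theorem and Proposition 3.1 give
$$\sum_kN_\mu([a_k])^2\le e^{C\tau}\varepsilon^\theta.$$
Apply Proposition 1.10 to each $[a_k]$, and sum using Hölder's inequality and (3.2). This gives $\|[\mathbf a]\|_{L^2(\Sigma)}\le e^{C\tau}\varepsilon^{\theta\kappa}$. By Proposition 3.1, the same bound holds for $[\mathbf z]$, hence for $[\mathbf v]$. Proposition 3.2 now yields $1\le e^{C\tau}\varepsilon^{\theta\kappa}$. ∎

## 4. Null controllability

### 4.1. The spectral inequality

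**Proof of Theorem 1.2.** Let $v$ and $\mathbf v$ be as in (2.1), and put $\varepsilon_0=\|v\|_\omega$. We must pass from $\|\mathbf v\|_O$ to $\varepsilon_0$. As in [AEWZ], we use interior analyticity.

Choose a density point of $\omega$, in the interior of $M_+$, near which $V$ is analytic. The function $\Psi\cosh(s\sqrt{A_\mu})v$ solves $(\partial_s^2+\Delta-V)U=0$, and its $L^2((-1,1)\times M)$ norm is at most $e^{C\tau}$. By interior analytic regularity [MN], there are rescaled coordinates at that point, independent of $v$, $\lambda$ and $\mu$, with the following properties:

- the coefficients of $-\Delta+V$ are holomorphic and bounded on $\mathbb D_4^{n+1}$;
- $f=\Psi v$ extends holomorphically to $\mathbb D_4^{n+1}$, with $|f|\le e^{C_1\tau}$.

Let $O=(-1,1)^{n+1}$ in these coordinates, so that $|O\cap\omega|>0$. By Chebyshev's inequality, $|f|\le C\varepsilon_0$ on at least half of $O\cap\omega$. Lemma 1.9, applied to $e^{-C_1\tau}f$, gives $|f|\le e^{C\tau}\varepsilon_0^\theta$ on $\mathbb D_2^{n+1}$.

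Now $\Psi v_k=\tau^{-2k}(-\Delta+V)^kf$. Cauchy's estimates, used $k$ times with a loss $1/k$ in the radius, give
$$\|v_k\|_O\le(Ck/\tau)^{2k}e^{C\tau}\varepsilon_0^\theta.$$
We use this bound for $k\le m:=\lceil C_0\tau/\kappa\rceil$, and $\|v_k\|\le4^{-k}$ for $k>m$. By Corollary 3.3,
$$e^{-C_0\tau/\kappa}\le(m+1)(C/\kappa)^{2m}e^{C\tau}\varepsilon_0^\theta+\tfrac13e^{-C_0\tau/\kappa}.$$
Hence $\varepsilon_0\ge\exp(-C\tau\kappa^{-1}\log(2/\kappa))$, which is (1.4).

The rest is the Lebeau–Robbiano method [LR], in the quantitative form of [NTTV]. For a nonnegative self-adjoint operator, (1.4) implies (1.6) with $C_T(\mu)^2\le CT^{-1}e^{CD^2/T}$, where $C$ is universal. ∎

### 4.2. Obstructions

All the negative results rest on one comparison between $A_\mu$ and $A_0$.

**Lemma 4.1.** *For $v\in D(A_0)$,*
$$\|A_\mu^{-1}A_0v-v\|\le C\,N_\mu([v]).\tag{4.1}$$
*Suppose moreover that $A_0v=\lambda v$, $\|v\|=1$, $v=0$ in $M_+$, and $C_T(\mu)<\infty$. Then*
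$$e^{-T\lambda}\le C\lambda\,N_\mu([v])\,\big(1+\sqrt T\,C_T(\mu)\big).\tag{4.2}$$

**Proof of Lemma 4.1.** The function $A_\mu^{-1}A_0v$ minimizes $Q_\mu(\varphi)-2Q_0(v,\varphi)$. Equivalently, it minimizes
$$Q_0(\varphi-v)+\int[\varphi]^2d\mu.$$
Taking for $\varphi-v$ a bounded lifting of $\ell\in H^\nu$ shows that the minimum is at most $CN_\mu([v])^2$. This proves (4.1).

For $a,\lambda\ge1$ and $t\ge0$, we have $|e^{-ta}-e^{-t\lambda}|\le2\lambda|\lambda/a-1|$. Indeed, the left-hand side is at most $\min(1,|a-\lambda|)$, and one distinguishes the cases $a\ge2\lambda$ and $a\le2\lambda$. The spectral theorem and (4.1) give
$$\|e^{-tA_\mu}v-e^{-t\lambda}v\|\le C\lambda N_\mu([v]).$$
Insert this in (1.6), and use that $v=0$ on $\omega$. ∎

**Proof of Theorem 1.1 (1) and Corollary 1.3.** Sufficiency follows from Lemma 1.7 and Theorem 1.2.

For necessity, fix a normalized eigenfunction $v$ of $A_0$ supported in $M_-$. Its jump $h$ is analytic. Take $\ell=-h\phi$ in the definition of $N_\mu(h)$. Since $\sigma=\nu$, this gives $N_\mu(h)^2\le C\kappa(\mu)$. By (4.2), $C_T(0)=\infty$, and $C_T(\mu)\to\infty$ as $\kappa(\mu)\to0$. ∎

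**Proof of Theorem 1.1 (2).**

**Step 1.** We show that some eigenfunction of $A_0$ supported in $M_-$ has a trace that changes sign.

Suppose not. Let $(e_j)$ be an orthonormal eigenbasis on $M_-$, with eigenvalues $\lambda_j$ and traces $h_j$. These traces are analytic, and they are not all zero because the trace map is onto. Let $b_1,b_2\ge0$ be nonzero smooth functions on $\Sigma$ whose supports are at distance $d_0>0$ in $M$.

For $t\ge1$, let $R_t\in\mathcal V$, supported in $M_-$, be the solution of
$$Q_0(R_t,\varphi)+t^2(R_t,\varphi)=\langle b_1,\varphi|_{0^-}\rangle\qquad\text{for all }\varphi\in\mathcal V.$$
Then
$$\langle b_2,R_t|_{0^-}\rangle=\sum_j\frac{\langle b_1,h_j\rangle\langle b_2,h_j\rangle}{\lambda_j+t^2}\ge\frac1{Ct^2},$$
because all the terms are nonnegative and at least one is positive.

Now use Agmon's argument. Let $\chi=\min(\operatorname{dist}(\cdot,\operatorname{supp}b_1),d_0)$ and take $\varphi=e^{2t\chi}R_t$. Since $|\nabla\chi|\le1$,
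$$Q_0(e^{t\chi}R_t)\le\langle b_1,(e^{t\chi}R_t)|_{0^-}\rangle\le C\,Q_0(e^{t\chi}R_t)^{1/2}.$$
Hence $\langle b_2,R_t|_{0^-}\rangle\le Ce^{-td_0}$. This is a contradiction for large $t$.

**Step 2.** Let $v$ be such an eigenfunction, let $h=[v]$, and let $Z=\{h=0\}$. The closures of $\{h>0\}$ and $\{h<0\}$ cover the connected set $\Sigma$. Some coordinate ball therefore contains points of both signs.

Take the $y_1$-axis along a segment joining two such points. Every nearby parallel segment meets $Z$. Since $\nu>\frac12$, we have $H^\nu(\mathbb R)\subset L^\infty(\mathbb R)$. Applying this on each segment and integrating in the other variables gives $\|\phi\|_{H^\nu}\ge1/C$ for every smooth $\phi$ with $\phi\ge1$ on $Z$.

Thus $\operatorname{cap}_\nu Z>0$, and $\mu=\infty_Z$ is nonzero. On the other hand, $N_\mu(h)=0$. By (4.1), $v$ is an eigenfunction of $A_\mu$. It vanishes on $\omega$, so no control affects the component of the state along $v$. ∎

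**Proof of Theorem 1.4 (1).** On a curve, the compact sets of zero $\operatorname{cap}_{1/2}$ are those of zero logarithmic capacity [AH]. Sufficiency therefore follows from Lemma 1.7 and Theorem 1.2.

Suppose that $K$ has zero logarithmic capacity, and identify $\Sigma$ analytically with the unit circle. There are monic polynomials $\pi_j$ of degree $j$, with zeros on $\Sigma$, such that $\sup_K|\pi_j|^{1/j}\to0$. For infinite $K$, these are the Fekete polynomials [Ra, Section 5.5]. If $h\in X_r$ vanishes at the zeros of $\pi_j$, with multiplicity, the maximum principle for $h/\pi_j$ on an annulus gives
$$\eta:=\sup_K|h|\le C^j\sup_K|\pi_j|\;|h|_r.\tag{4.3}$$
Let $\ell=-\max(-\eta,\min(h,\eta))$. Then $h+\ell=0$ on $K$. Interpolating between $L^2$ and $H^1$, we obtain
$$N_\mu(h)\le\|\ell\|_{H^\nu}\le C\eta^{1-\nu}|h|_r^\nu.\tag{4.4}$$

Fix $N\ge1$ and let $\tau=2\sqrt\lambda$ be large. By comparison with the Dirichlet problem on a disc, the elements of $E_\lambda(A_0)$ supported in $M_-$ form a space of dimension at least $c_0\tau^2$, with $c_0>0$.

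Put $m=\lceil N\tau\rceil$ and $j=\lfloor c_0\tau/(2N)\rfloor$, so that $mj<c_0\tau^2$. By counting linear conditions, there is a normalized $v$ in this space with the following property: for $0\le k<m$, the jump of $v_k=\tau^{-2k}A_0^kv$ vanishes at the zeros of $\pi_j$.

Proposition 2.1, (4.3) and (4.4) give $N_\mu([v_k])\le e^{-2N\tau}$ for $k<m$ and $\tau$ large. By (4.1),
$$\|\tau^2A_\mu^{-1}v_{k+1}-v_k\|\le Ce^{-2N\tau}.$$
Let $R$ be the spectral projector of $A_\mu$ on $(\tau^2,\infty)$. Then $\|Rv_k\|\le\|Rv_{k+1}\|+Ce^{-2N\tau}$. For $\tau$ large, it follows that
$$\|Rv\|\le4^{-m}+Cme^{-2N\tau}\le e^{-N\tau}.$$
The function $v-Rv\in E_{\tau^2}(A_\mu)$ has norm at least $\frac12$, and its norm on $\omega$ is at most $e^{-N\tau}$. This contradicts (1.4) when $N>D$. ∎

**Proof of Theorem 1.4 (2).** Take $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mu_j$ be the normalized $(n-1)$-dimensional measure on $\Gamma_j=\{y:\sin(2^jy_1)=0\}$. Since $\nu>\frac12$, the trace theorem on $\Gamma_j$ shows that $\mu_j$ is a permeability. Set
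$$\mu=\sum_{j\ge1}e^{-8^j}\mu_j.$$
This is a finite permeability with support $\Sigma$.

By separation of variables, $A_0$ has normalized eigenfunctions $e(x)\sin(2^jy_1)$ supported in $M_-$, with eigenvalues $\lambda_*+4^j$. Here $e$ and $\lambda_*$ do not depend on $j$. The jump of the $j$-th one vanishes on $\Gamma_i$ for $i\le j$, so its $N_\mu$-seminorm is at most $Ce^{-8^j}$. Letting $j\to\infty$ in (4.2) shows that $C_T(\mu)=\infty$ for every $T$.

By Fattorini's criterion [Fa], approximate controllability holds in every time if no eigenfunction of $A_\mu$ vanishes on $\omega$. Suppose that a normalized eigenfunction $v$ does. By interior analyticity, it vanishes on a nonempty open set $O\subset M_+$. Hence $\varepsilon=0$ in Section 3.

Proposition 3.1 gives $\mathbf z=0$ and $\int[v]^2d\mu=0$. The jump $[v]$ is therefore analytic and vanishes on $\operatorname{supp}\mu=\Sigma$. Each $v_k$ is a multiple of $v$, so $[\mathbf v]=0$. This contradicts Proposition 3.2. ∎

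## 5. Further comments and open problems

**Smooth walls.** Analyticity near $\Sigma$ enters through Propositions 1.10 and 2.1 and Lemma 2.3. We do not know whether Theorem 1.1 (1) holds for a smooth hypersurface, even when $V=0$.

**The repulsive case.** For $c>0$, we have not characterized the null controllable permeabilities. Theorem 1.4 (1) concerns only (1.4), and weaker spectral inequalities can still imply null controllability. It would be interesting to know whether some window produces a finite positive minimal time.

**Absorbing walls.** The proof uses the conservation of the flux (2.4). If an arbitrary term $\int(v|_{0^-})^2d\mu_-$ is added to the form, the flux on the far side is no longer observed from $M_+$, and our argument does not apply.

**The case $c=-\frac14$.** The weight becomes $|x|$, whose inverse is not integrable. A different functional setting is needed.

## Appendix A. Proof of Proposition 2.1

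It suffices to work on the side $x>0$, in an analytic chart of $\Sigma$. Let $U$ be either $\cosh(s\sqrt{A_0})v$ or its $s$-derivative. For $t\le R$, with $R\le1$ small and fixed, set
$$B_t=\{|s|<t,\ 0<x<t,\ |y|<t\}.$$
Let $H^1_w$ denote the Sobolev space with weight $w(x)$. We have $\|U\|_{H^1_w(B_R)}\le e^{C\sqrt\Lambda}\|v\|$, and
$$\int_{B_R}w\,(G\nabla U\cdot\nabla\varphi+\tilde qU\varphi)=0$$
for all $\varphi\in H^1_w(B_R)$ vanishing near $\partial B_R\setminus\{x=0\}$. The matrix $G$ is uniformly positive definite, and $G$ and $\tilde q$ are analytic.

The weight does not depend on $y$. Difference quotients therefore show that $\partial_y^\alpha U\in H^1_w(B_t)$ for all $\alpha$ and all $t<R$. Set
$$n_k(t)=\max_{|\alpha|=k}\|\partial_y^\alpha U\|_{H^1_w(B_t)}.$$
Differentiate the equation and test it against $\zeta^2\partial_y^\alpha U$, where $\zeta$ is a cutoff between $B_t$ and $B_{t+\eta}$. Leibniz's formula gives, for $k\ge1$ and $t+\eta<R$,
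$$n_k(t)\le\frac C\eta\,n_{k-1}(t+\eta)+\sum_{j=1}^kC^j\frac{k!}{(k-j)!}\,n_{k-j}(t+\eta).$$

Let $m_k=\sup_{0<t<R}(R-t)^kn_k(t)/k!$, and choose $\eta=(R-t)/(k+1)$. Since $(1+1/k)^k\le e$, we obtain $m_k\le\sum_{j=1}^kC_1^jm_{k-j}$. By induction, $m_k\le(2C_1)^km_0$.

This bound holds for both choices of $U$, so we may take the trace at $s=0$ with values in $H^1_w$. Arguing as for (1.5), we get
$$\sup_{0<x<R/2}\|\partial_y^\alpha v(x,\cdot)\|_{L^2(|y|<R/2)}\le C^{|\alpha|}|\alpha|!\,e^{C\sqrt\Lambda}\|v\|.$$
The same bound holds at $x=0^+$. Sobolev's embedding and Taylor's formula give a holomorphic extension to a fixed complex neighbourhood, with the required bound. Finitely many charts cover $\Sigma$, which proves the proposition. ∎

## References

[AH] D. R. Adams, L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

[AEWZ] J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, *J. Eur. Math. Soc.* 16 (2014).

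[BZ] U. Biccari, E. Zuazua, Null controllability for a heat equation with a singular inverse-square potential involving the distance to the boundary function, *J. Differential Equations* 261 (2016).

[BL] U. Boscain, C. Laurent, The Laplace–Beltrami operator in almost-Riemannian geometry, *Ann. Inst. Fourier* 63 (2013).

[BP] U. Boscain, D. Prandi, Self-adjoint extensions and stochastic completeness of the Laplace–Beltrami operator on conic and anticonic surfaces, *J. Differential Equations* 260 (2016).

[CFM] P. Cannarsa, R. Ferretti, P. Martinez, Null controllability of parabolic equations with interior degeneracy and one-sided control, arXiv:1807.00026.

[CR] P. Cornilleau, L. Robbiano, Carleman estimates for the Zaremba boundary condition and stabilization of waves, *Amer. J. Math.* 136 (2014).

[DFZ] G. Dal Maso, G. Franzina, D. Zucco, Transmission conditions obtained by homogenisation, *Nonlinear Anal.* 177 (2018); arXiv:1805.01736.

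[DM] G. Dal Maso, U. Mosco, Wiener's criterion and Γ-convergence, *Appl. Math. Optim.* 15 (1987).

[Er] S. Ervedoza, Control and stabilization properties for a singular heat equation with an inverse-square potential, *Comm. Partial Differential Equations* 33 (2008).

[Fa] H. O. Fattorini, Some remarks on complete controllability, *SIAM J. Control* 4 (1966).

[GLMO] A. W. Green, K. Le Balc'h, J. Martin, M.-A. Orsoni, On the dimension of observable sets for the heat equation, arXiv:2407.20954.

[HWW] S. Huang, G. Wang, M. Wang, Observability inequality, log-type Hausdorff content and heat equations, arXiv:2411.11573.

[LRL] J. Le Rousseau, N. Lerner, Carleman estimates for anisotropic elliptic operators with jumps at an interface, *Anal. PDE* 6 (2013).

[LRR] J. Le Rousseau, L. Robbiano, Carleman estimate for elliptic operators with coefficients with jumps at an interface in arbitrary dimension and application to the null controllability of linear parabolic equations, *Arch. Ration. Mech. Anal.* 195 (2010).

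[LR] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).

[LM] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, 1972.

[LL] P. Lissy, T. Lourme, Null controllability of the 1D heat equation with interior inverse square potential, arXiv:2505.07302.

[Ma] E. Malinnikova, Propagation of smallness for solutions of generalized Cauchy–Riemann systems, *Proc. Edinb. Math. Soc.* 47 (2004).

[Mo] M. Morancey, Approximate controllability for a 2D Grushin equation with potential having an internal singularity, *Ann. Inst. Fourier* 65 (2015).

[MN] C. B. Morrey, L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, *Comm. Pure Appl. Math.* 10 (1957).

[NTTV] I. Nakić, M. Täufer, M. Tautenhahn, I. Veselić, Sharp estimates and homogenization of the control cost of the heat equation on large domains, *ESAIM Control Optim. Calc. Var.* 26 (2020).

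[Ob] Observability inequalities for heat equations with critical log-type Hausdorff content, preprint, arXiv:2612.09649.

[Ra] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[VZ] J. Vancostenoble, E. Zuazua, Null controllability for the heat equation with singular inverse-square potentials, *J. Funct. Anal.* 254 (2008).

[Va] R. Vanlaere, Observability properties of the singular Grushin equation, arXiv:2602.08044.
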